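# Estimation of response distributions in a Markov linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov linear model, $c$ qualitative predictors form a Markov chain, and the response is a sum of independent unobserved contributions, one for each predictor. We estimate the whole conditional distribution of the response under a second Markov chain, from which no data are available. The laws of the contributions are arbitrary and the sampling chain is unknown.

If the transition probabilities of both chains are bounded below, then $c\,\varepsilon^{-O(1)}$ observations give accuracy $\varepsilon$ in Kolmogorov distance. Reweighting by the likelihood ratio needs exponentially many in $c$. Treating all such target chains at once takes $c^2\varepsilon^{-O(1)}$ observations. Both powers of $c$ are optimal. The proof combines an additive change of measure with a smooth functional calculus for the Kolmogorov norm.

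## 1 Introduction

We consider the linear model of Gutierrez and Müller [5]. An individual is a path $p=(p_1,\dots,p_c)$ through $c$ columns of nodes, drawn from a Markov chain $Q$. Every visited node adds an independent random contribution. We observe only the path and the total.

The aim stated in [5] is to learn about the law of the contributions. That law is not identifiable, and [5] estimates differences of means and variances by passing from $Q$ to another chain $\widetilde Q$ with a discrete Girsanov transform. This leaves two questions. Can distributions be estimated, beyond two moments? And can this be done for many predictors, when $Q$ and $\widetilde Q$ are almost singular and the Girsanov weight has exponentially large variance?

We answer both positively. Let $F_q$ be the distribution function of the response along the path $q$. Suppose that all transition probabilities of $Q$ and $\widetilde Q$ are at least $\delta$. From $n$ observations under an unknown $Q$, we construct an estimator with
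$$
\mathbb E\sum_q \widetilde Q(q)\,\sup_y|\widehat F_q(y)-F_q(y)|\le C\Big(\frac cn\Big)^{\alpha},
$$
where $C$ and $\alpha>0$ depend only on $\delta$. Nothing is assumed about the laws of the contributions. They need not have moments or densities, and their characteristic functions may vanish.

We also show that $n$ must be of order at least $c$, and that $\alpha$ must tend to zero with $\delta$. We do not determine the best $\alpha$. The estimator is of minimum distance type, and we make no claim about its computational cost.

### 1.1 Motivation

In a production network, the columns are workstations and the nodes are machines. A natural figure of merit is the yield: the probability that the final quality falls in a tolerance interval. Means and variances do not determine it. One would like to predict the yield under a new routing, or to compare the yields of two machines after removing the bias of the current routing. The wafer line mentioned in [5] has up to 30 steps and more than 90 machines. At that size, nearly every path used by a new routing has never been observed.

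### 1.2 Related work

The exponential growth of path weights is known in off-policy evaluation as the curse of horizon [11]. It also affects importance sampling estimators of distribution functions [1].

For the *mean* of a response observed only at the end of the path, Jia, Rakhlin and Xie [7] obtain bounds polynomial in the horizon, and Ren and Xie [14] obtain sharp rates. These results use that the conditional mean is additive along the path, which $F_p(y)$ is not. For nonlinear outcomes, [14] gives an exponential lower bound, and upper bounds in terms of two stability coefficients that must be controlled separately. The transfer inequalities of [8] cover polynomials of low degree, whereas $p\mapsto F_p(y)$ can have degree $c$.

For independent columns, our additive weight is, up to an additive constant, the pseudoinverse weight of Swaminathan et al. [15]. It was applied to distribution functions in [2] under the assumption that they are additive. Network tomography [3] estimates laws of independent summands in a fixed network, assuming analytic or nonvanishing characteristic functions. We know of no earlier bound for our problem that is polynomial in $c$ and uniform over the laws of the contributions.

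Several of our tools are classical. We use concentration functions and compound Poisson approximation [4, 10], Maurey's sampling argument [13], integer weights for threshold functions [12], and the dyadic argument of Bernstein and Zygmund [18]. In the total variation norm, only analytic functions operate on Fourier transforms of measures [6]. We show that smooth functions operate when the result is measured in the Kolmogorov norm. Partial Fourier sums of exponentials with piecewise linear phases were studied in [9].

### 1.3 Outline

Section 2 defines the model. Section 3 states the tools for dividing by characteristic functions. Section 4 proves the change of measure, Theorem 6. Section 5 contains the main result, Theorem 11, and the lower bounds, Theorem 12. Section 6 gives examples. The two appendices prove the lemmas of Section 3.

## 2 The model

Column $j\in[c]$ has nodes $(i,j)$, $i\in[r_j]$. For a real matrix $S$ and a path $p$, put
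$$b(p,S)=\sum_{j=1}^c S(p_j,j).$$
An *array* $F$ assigns a probability law on $\mathbb R$ to every node. We write $S\sim F$ if the entries of $S$ are independent with these laws. Then $F_p$ denotes the law of $b(p,S)$, and also its distribution function.

A time-inhomogeneous Markov chain on the paths is *$\delta$-elliptic* if all its initial and transition probabilities are at least $\delta\in(0,1/2]$. This forces $r_j\le1/\delta$. It is a quantitative form of the equivalence to the uniform chain that is required in [5].

**Assumption 1.** The observations are $(P_k,Y_k)$ with $Y_k=b(P_k,S_k)$. All $P_k\sim Q$ and $S_k\sim F$ are independent. The array $F$ and the $\delta$-elliptic chain $Q$ are unknown.

We write $E^Q$ for the average over a path with law $Q$, and $\mathbb E$ for other expectations. Let $d$ be the Kolmogorov distance, and put
$$d_Q(F,G)=E^Q d(F_p,G_p).$$
The path $p^{j\to i}$ is $p$ with its $j$-th coordinate replaced by $i$. Constants $C<\infty$ and $\theta\in(0,1]$ depend only on $\delta$ and may change at each occurrence.

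**Lemma 2.** *Let $Q,\widetilde Q$ be $\delta$-elliptic. Let $z_j:[r_j]\to[0,1]$ and $Z=\sum_{i,j}(1-z_j(i))$.*

1. *$Q(p_j=i\mid p_l,\ l\ne j)$ is at least $\delta^2$, and depends on the other coordinates only through $p_{j\pm1}$.*
2. *If $u_j$ is a function of $(p_{j-1},p_j,p_{j+1})$, then $\mathrm{Var}^Q(\sum_j u_j)\le C\sum_j\sup|u_j|^2$.*
3. *$E^Q\prod_j z_j(p_j)\le e^{-\delta Z}$.*
4. *If $\max_i z_j(i)=1$ for all $j\in I$, then $E^Q[\prod_{j\in I}z_j(p_j)\mid p_l,\ l\notin I]\ge e^{-CZ}$.*
5. *$E^{\widetilde Q}\prod_j z_j(p_j)\le\big(E^Q\prod_j z_j(p_j)\big)^\theta$.*

**Proof.** Part 1 is Bayes' formula. Part 2 follows from the geometric decay of covariances under Doeblin's condition.

Let $Z_j=\sum_i(1-z_j(i))$. Given the past, $z_j(p_j)$ has mean at most $1-\delta Z_j$, which gives part 3. In part 4, its mean given all other coordinates is at least $\max(\delta^2,1-Z_j)\ge e^{-CZ_j}$. We remove the factors one at a time.

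For part 5, let $x$ and $\tilde x$ be the means of $z_j$ under any two probability vectors with entries at least $\delta$. Then $\tilde x\le\min(x/\delta,\,1-\delta(1-x))\le x^\theta$, using the first bound for $x\le\delta^2$ and the second otherwise. Now integrate out $p_c,\dots,p_1$ in turn. ∎

## 3 Division by characteristic functions

In this section all arrays consist of compactly supported laws. Let $\mathcal B$ be the algebra of smooth functions of $t\in[-1,1]$, with norm
$$\|u\|=\inf\{\|\mu\|_{TV}:\ \widehat\mu=u\text{ on }[-1,1]\}.$$
Here $\mu$ is a complex measure and $\widehat\mu(t)=\int e^{\mathrm ity}\mu(dy)$. This norm is submultiplicative, and characteristic functions have norm one. The integral form of Taylor's remainder gives
$$\Big\|e^{\mathrm itz}-\sum_{l<k}(\mathrm itz)^l/l!\Big\|\le C|z|^k,\qquad k=1,2,3.\tag{1}$$

Fix a smooth characteristic function $\omega\ge0$ supported in $[-1,1]$. Put $|u|_K=\sup_y|\mu((-\infty,y])|$, where $\widehat\mu=\omega u$. Then
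$$|u|_K\le\|u\|,\qquad |uv|_K\le|u|_K\|v\|.$$
If $f,g$ are the characteristic functions of two laws, then $|f-g|_K$ is at most their Kolmogorov distance. We strengthen this seminorm to
$$N(u)=\sup\big\{(1+\|x\|)^{-3}\,|e^{\mathrm ix}u|_K:\ x\in\mathcal B\text{ real}\big\}.$$

**Lemma 3.** *Let $u,v,x,\Lambda\in\mathcal B$, with $x$ and $\Lambda$ real.*

1. *$|u|_K\le N(u)\le C(|u|_K\|u\|)^{1/2}$, and $N(uv)\le N(u)\|v\|$.*
2. *If $\varphi(y)=\int e^{\mathrm isy}\check\varphi(s)\,ds$ with $\check\varphi$ rapidly decreasing, then*
$$N(\varphi(x)u)\le N(u)\int(1+|s|\,\|x\|)^3|\check\varphi(s)|\,ds.$$
3. *If $\|\Lambda\|\le1$, $0<\tau\le1$, and $u$ vanishes wherever $\Lambda<\tau$, then $N(u)\le C\tau^{-6}N(\Lambda u)$.*

The proof is in Appendix A.

**Remark.** Pointwise bounds on characteristic functions would not suffice. If $V$ is uniform on $[0,1]$, the laws of $e^{RV}$ and $-e^{RV}$ are at Kolmogorov distance one. Their characteristic functions differ by $O(1/R)$ uniformly.

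For an array $F$, let $f_j(i)\in\mathcal B$ be the characteristic function of node $(i,j)$. Put
$$f(p)=\prod_jf_j(p_j),\qquad U^F=\sum_{i,j}\big(1-|f_j(i)|^2\big).$$
We use the letters $g,h$ in the same way for arrays $G,H$.

The *spread* of a random variable $X$ is $v=\min_m\mathbb E\min((X-m)^2,1)$. A minimizer $m$ satisfies $\mathbb E[X-m;\,|X-m|\le1]=0$, because it also minimizes $m'\mapsto\mathbb E[(X-m')^2;\,|X-m|\le1]$. By (1),
$$\mathbb Ee^{\mathrm itX}=e^{\mathrm itm}(1+\xi),\qquad\|\xi\|\le Cv.\tag{2}$$
Let $v(F)$ be the sum of the spreads of all nodes. Then $\|U^F\|\le Cv(F)$.

For $A>0$, let $\chi_A:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,A]$ and to $0$ outside $(-1,A+1)$. We choose it with each derivative bounded independently of $A$. If $v(F)\le D$ and $D\ge1$, Lemma 3 gives
$$N\big(\chi_A(U^F)u\big)\le C(1+A)D^3N(u).\tag{3}$$
The next lemma, proved in Appendix B, allows us to discard the frequencies at which $U^F$ is large.

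**Lemma 4.** *If $Q$ is $\delta$-elliptic, $v(F)\le D$ and $D\ge1$, then*
$$E^QN\big((1-\chi_A(U^F))f(p)\big)\le CD^Ce^{-\theta A}.$$

At the other frequencies we can move from one path to another. Define the characteristic functions
$$K^F_{q,p}=\prod_{j:\,p_j\ne q_j}f_j(q_j)\overline{f_j(p_j)},\qquad\Lambda^F_{q,p}=\prod_{j:\,p_j\ne q_j}|f_j(p_j)|^2 .$$
They satisfy
$$K^F_{q,p}f(p)=\Lambda^F_{q,p}f(q),\qquad K^F_{q,p}=\mathbb E_{S\sim F}\,e^{\mathrm it(b(q,S)-b(p,S))}.\tag{4}$$
Suppose that $u$ vanishes wherever $U^F>A+1$. Restrict the first identity to a set $I$ of columns and average over $p$. By Lemmas 2(4) and 3(3), we may divide by the average of $\Lambda^F_{q,p}$. For every path $q$, this gives
$$N\Big(u\prod_{j\in I}f_j(q_j)\Big)\le Ce^{CA}\,E^Q\Big[N\Big(u\prod_{j\in I}f_j(p_j)\Big)\,\Big|\,p_l,\ l\notin I\Big].\tag{5}$$

## 4 Change of measure

Fix the target chain $\widetilde Q$. Let $\pi_j$ and $\tilde\pi_j$ be the laws of $p_j$ under $Q$ and $\widetilde Q$, and let $\nu_j=\tilde\pi_j-\pi_j$. In place of the Girsanov weight we use
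$$W_Q(p)=\sum_{j=1}^cw_j(p),\qquad w_j(p)=\frac{\nu_j(p_j)}{Q(p_j\mid p_l,\ l\ne j)}.$$

**Lemma 5.** *If $Q$ is $\delta$-elliptic, then $|w_j|\le\delta^{-2}$ and $E^QW_Q^2\le Cc$. For every function $X$ of the path,*
$$E^Q[w_j(p)X(p)]=E^Q\sum_i\nu_j(i)X(p^{j\to i}).$$

**Proof.** The identity follows by conditioning on the other coordinates. With $X=1$ it shows that $E^Qw_j=0$. The bounds follow from Lemma 2(1) and 2(2). ∎

Let $H$ be an array, which will later be a pilot estimate. For a matrix $S$ and $y\in\mathbb R$, define $M_{F,Q}=(M^0_{F,Q},M^1_{F,Q})$ by
$$M^0_{F,Q}(S,y)=E^Q F_p\big(b(p,S)+y\big),\qquad M^1_{F,Q}(S,y)=E^Q\Big[W_Q(p)\,(F_p-H_p)\big(b(p,S)+y\big)\Big].$$
We measure such pairs by
$$\|M\|_H=\mathbb E_{S\sim H}\Big[\sqrt c\,\sup_y|M^0(S,y)|+\sup_y|M^1(S,y)|\Big].$$

**Theorem 6.** *Let $Q,Q',\widetilde Q$ be $\delta$-elliptic, and let $F,G,H$ be arbitrary arrays. Suppose that*
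$$d_{TV}(Q,Q'),\qquad d_Q(F,H),\qquad d_{Q'}(G,H),\qquad\|M_{F,Q}-M_{G,Q'}\|_H$$
*are all at most $\eta$. Then $d_{\widetilde Q}(F,G)\le C\eta^\theta$.*

The constants do not depend on $c$. All quantities in the theorem are continuous in the node laws for the total variation distance. We may therefore assume that these laws have compact support and that $\eta>0$.

For a law $\mu$, put $\operatorname{conc}(\mu)=\sup_y\mu([y,y+1])$. We first prove a version of the theorem at a fixed scale.

**Proposition 7.** *If moreover $E^Q\operatorname{conc}(F_p)\ge\gamma$, where $0<\gamma\le1/4$, then*
$$E^{\widetilde Q}|f(q)-g(q)|_K\le C\gamma^{-C}\eta^\theta.$$

### 4.1 Heavy columns

We may assume that $\eta$ is below a sufficiently large fixed power of $\gamma$, since otherwise the proposition is trivial. Then each of the three arrays has mean concentration at least $\gamma/2$, under both $Q$ and $Q'$.

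Esseen's inequality [4] states that, for independent $X_j$ with independent copies $X_j'$,
$$\operatorname{conc}\Big(\mathrm{law}\sum_jX_j\Big)\le C\Big(\sum_j\mathbb E\min((X_j-X_j')^2,1)\Big)^{-1/2}.$$
Each expectation on the right is at least the spread of $X_j$. Apply Lemma 2(3) with $z_j(i)=e^{-v}$, where $v$ is the spread of $(i,j)$. By Markov's inequality, the spreads along $p$ sum to at least $\delta v(F)/4$, except with probability $e^{-\delta v(F)/4}$. Thus $\gamma\le Cv(F)^{-1/2}$. The same holds for $G$ and $H$, so
$$v(F)+v(G)+v(H)\le D:=C\gamma^{-2}.$$

Let $v_j$ be the total spread of column $j$ in the three arrays. Put
$$\beta=\eta^{1/4},\qquad I=\{j:v_j>\beta\},\qquad J=[c]\setminus I.$$
We call the columns in $I$ *heavy* and those in $J$ *light*. Then $|I|\le D/\beta$ and $\sum_Jv_j^2\le\beta D\le1$.

For a parameter $A>0$, to be chosen at the end, put
$$\chi=\chi_A(U^F)\chi_A(U^G)\chi_A(U^H),\qquad N_\chi(u)=N(\chi u).$$
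By (3) and Lemma 3,
$$N_\chi(u)\le Ce^{CA}D^C\big(|u|_K\|u\|\big)^{1/2}.\tag{6}$$
We call a quantity *small* if it is at most $CD^C\eta^\theta$, and *$A$-small* if it is at most $Ce^{CA}D^C\eta^\theta$.

**Lemma 8.** *Let $p^q$ be the path that equals $q$ on $I$ and $p$ on $J$. Uniformly in $q$, the quantity $E^QN_\chi(f(p^q)-h(p^q))$ is $A$-small.*

**Proof.** Condition on the coordinates in $J$, and write $\bar E$ for the conditional expectation. The path $\bar q=p^q$ is now fixed. Let $\eta_0=\bar EN_\chi(f(p)-h(p))$.

For $j\in I$, consider the minors $\mu_j(i,i')=f_j(i)h_j(i')-f_j(i')h_j(i)$. They satisfy
$$h_j(i')\,(f-h)(p^{j\to i})-h_j(i)\,(f-h)(p^{j\to i'})=\mu_j(i,i')\prod_{l\ne j}f_l(p_l).$$
By Lemma 2(1), $\bar EN_\chi$ of the left side is at most $2\delta^{-2}\eta_0$. Apply (5) to $I\setminus\{j\}$ and average over $p_j$. For every path $r$ that agrees with $p$ on $J$, we obtain
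$$N_\chi\Big(\mu_j(i,i')\prod_{l\ne j}f_l(r_l)\Big)\le Ce^{CA}\eta_0.\tag{7}$$

Now compare the products $K^H_{\bar q,p}f(p)$ and $\Lambda^H_{\bar q,p}f(\bar q)$ column by column. Their $j$-th factors agree if $p_j=\bar q_j$. Otherwise they differ by $\overline{h_j(p_j)}\mu_j(p_j,q_j)$. Telescoping gives at most $|I|$ terms, each a characteristic function times an expression from (7). Since $K^H_{\bar q,p}h(p)=\Lambda^H_{\bar q,p}h(\bar q)$,
$$N_\chi\big(\Lambda^H_{\bar q,p}\,(f-h)(\bar q)\big)\le N_\chi\big((f-h)(p)\big)+Ce^{CA}|I|\eta_0.$$
Take $\bar E$ and divide by $\bar E\Lambda^H_{\bar q,p}\ge e^{-CU^H}$, using Lemma 3(3). This gives
$$N_\chi\big((f-h)(\bar q)\big)\le Ce^{CA}(1+|I|)\eta_0.$$
Finally, $E^Q\eta_0\le Ce^{CA}D^C\eta^{1/2}$ by (6), and $|I|\le D\eta^{-1/4}$. ∎

### 4.2 Light columns

Let $\mathcal L$ be the convex cone of finite sums $\mathrm itz+\sum_k\lambda_k(u_k-1)$, where $z\in\mathbb R$, $\lambda_k\ge0$, and the $u_k\in\mathcal B$ are characteristic functions. For $L\in\mathcal L$, the function $e^L$ is the characteristic function of a shifted compound Poisson law. Since $e^L-e^{L'}=(L-L')\int_0^1e^{sL+(1-s)L'}ds$,
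$$|u(e^L-e^{L'})|_K\le|u(L-L')|_K,\qquad L,L'\in\mathcal L.\tag{8}$$
Put
$$x_q=E^Q\big[K^H_{q,p}f(p)\big],\qquad y_q=E^Q\big[W_Q(p)K^H_{q,p}\,(f-h)(p)\big].$$

The next lemma says that, under $\widetilde Q$, the error of $H$ is described by two convolution factors that do not depend on the path. It also says that the weight $W_Q$ detects the difference of their exponents.

**Lemma 9.** *There are $L_1,L_2\in\mathcal L$ such that:*

1. *$|e^{L_1}|^2\ge\exp(-U^F-U^H-C)$ and $\|L_2-L_1\|\le CD\sqrt c$;*
2. *$E^{\widetilde Q}N_\chi\big(f(q)e^{L_1}-h(q)e^{L_2}\big)$ is $A$-small;*
3. *$|y_q-(L_2-L_1)x_q|_K$ is small, uniformly in $q$.*

**Proof.** By (2), for $j\in J$ we can write
$$f_j(i)=e^{\mathrm it(m_j(i)+\sigma_j(i))}(1+\xi_j(i)),\qquad h_j(i)=e^{\mathrm itm_j(i)}(1+\xi'_j(i)),$$
with $\|\xi_j(i)\|,\|\xi_j'(i)\|\le Cv_j$. Let $o_j=\max_i\sigma_j(i)-\min_i\sigma_j(i)$.

*Step 1: a law of large numbers.* We claim that, for every $J'\subset J$ and every $\delta$-elliptic chain $R$,
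$$E^R\Big|\prod_{J'}(1+\xi_j(p_j))-\exp\Big(E^R\sum_{J'}\xi_j(p_j)\Big)\Big|_K\le\zeta:=CD\beta^{1/3},\tag{9}$$
and likewise for $\xi'$.

Replacing every $1+\xi_j$ by $e^{\xi_j}$ costs at most $C\sum_Jv_j^2\le C\beta D$ in norm. By (8), it remains to bound the fluctuation of $\sum\xi_j(p_j)$. Represent each $\xi_j(i)$ by a measure of total variation at most $Cv_j$. Choose $k$ points that cut the line into open intervals on each of which these measures have combined variation at most $CD/k$. At each of these points, the distribution function of the sum has variance at most $C\beta D$, by Lemma 2(2). The expected uniform fluctuation is therefore at most $C\sqrt{k\beta D}+CD/k$. Take $k=\lceil\beta^{-1/3}\rceil$.

*Step 2: $\sum_Jo_j^2$ is small.* Let $J'$ consist of the even columns of $J$, or of the odd ones. Put $\Sigma=\sum_{J'}o_j^2$ and $\sigma(p)=\sum_{J'}\sigma_j(p_j)$. Given the coordinates outside $J'$, those in $J'$ are independent.

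Apply (9) to $f(p)$ and $h(p)$, and remove their common shift $\sum_{J'}m_j(p_j)$. We obtain characteristic functions $u,u'$, depending only on the coordinates outside $J'$, with
$$E^Q|u-e^{-\mathrm it\sigma(p)}u'|_K\le\eta+2\zeta.$$
Here $u'$ is within $\zeta$ of a translate of $h(p)$, in mean $|\cdot|_K$ distance. Let $p'$ be a conditionally independent copy of $p$, and let $Z=\sigma(p)-\sigma(p')$. Then
$$\mathbb E|(e^{\mathrm itZ}-1)u'|_K\le2\eta+4\zeta.\tag{10}$$

The number $|(e^{\mathrm itz}-1)u'|_K$ is the largest mass that the law with transform $\omega u'$ gives to an interval of length $|z|$. It is therefore at least $\frac12\min(|z|,1)\,|(e^{\mathrm it}-1)u'|_K$. Smoothing by $\omega$ lowers a concentration by at most a constant factor, so
$$E^Q|(e^{\mathrm it}-1)u'|_K\ge\theta\gamma-2\zeta\ge\theta\gamma/2.$$
Let $t_0=\min(1,\Sigma^{-1/2})$, so that $t_0o_j\le1$. Conditional independence and Lemma 2(1) show that the conditional mean of $\cos t_0Z$ is at most $\prod_{J'}(1-\theta t_0^2o_j^2)$. As $1-\cos t_0Z\le2\min(|Z|,1)$, the conditional mean of $\min(|Z|,1)$ is at least $\theta\min(\Sigma,1)$.

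Now (10) gives $\min(\Sigma,1)\le C(\eta+\zeta)/\gamma$. By our assumption on $\eta$, it follows that $\sum_Jo_j^2$ is small and at most one.

*Step 3: parts 1 and 2.* Put $\ell_j(i)=\mathrm it\sigma_j(i)+\xi_j(i)$ and $m(p)=\sum_Jm_j(p_j)$. For $R\in\{Q,\widetilde Q\}$, let
$$L(R)=E^R\sum_J\ell_j(p_j),\qquad L'(R)=E^R\sum_J\xi_j'(p_j).$$
By Step 2 and Lemma 2(2), the variance of $\sum_J\sigma_j(p_j)$ is small. Together with (1) and (9), this shows that
$$E^R\Big|\prod_Jf_j(p_j)-e^{\mathrm itm(p)+L(R)}\Big|_K\quad\text{and}\quad E^R\Big|\prod_Jh_j(p_j)-e^{\mathrm itm(p)+L'(R)}\Big|_K\tag{11}$$
are small. Define
$$L_1=L(Q)+L'(\widetilde Q),\qquad L_2=L(\widetilde Q)+L'(Q).$$
The first bound in part 1 follows from $-2\operatorname{Re}\xi=1-|1+\xi|^2+|\xi|^2$. For the second, write $\nu_j[u]=\sum_i\nu_j(i)u(i)$. This vanishes when $u$ does not depend on $i$. Hence $L_2-L_1=\sum_J\nu_j[\ell_j-\xi_j']$ has norm at most $C\sum_J(v_j+o_j)\le C(D+\sqrt c)$.

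Lemma 8, (6), and (11) with $R=Q$ show that, uniformly in $q$,
$$N_\chi\Big(e^{L(Q)}\prod_If_j(q_j)-e^{L'(Q)}\prod_Ih_j(q_j)\Big)$$
is $A$-small. Multiply the argument by $\exp(\mathrm itm(q)+L(\widetilde Q)+L'(\widetilde Q))$, and use (11) with $R=\widetilde Q$. This proves part 2.

*Step 4: part 3.* For $j\in J$ and $p_j=i$, the $j$-th factor of $K^H_{q,p}$ has the form
$$e^{\mathrm it(m_j(q_j)-m_j(i))}(1+\kappa_j(i)),\qquad\|\kappa_j(i)\|\le Cv_j.$$
Let $X(p)=K^H_{q,p}f(p)$ and $\epsilon_j=v_j+o_j$. Then $X(p)=X_j(p)z_j(p_j)$, where $X_j(p)$ is a characteristic function that does not depend on $p_j$, and
$$z_j(i)=e^{\mathrm it(\sigma_j(i)-\sigma_j(1))}(1+\kappa_j(i))(1+\xi_j(i))=1+\kappa_j(i)+\ell_j(i)-\mathrm it\sigma_j(1)+O(\epsilon_j^2).$$
The remainder is measured in $\|\cdot\|$. Since $\|X-X_j\|\le C\epsilon_j$,
$$\sum_i\nu_j(i)X(p^{j\to i})=X(p)\,\nu_j[\kappa_j+\ell_j]+O(\epsilon_j^2).$$
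The same formula holds for $K^H_{q,p}h(p)$, with $\xi_j'$ in place of $\ell_j$.

Put $\Gamma=\sum_J\nu_j[\kappa_j+\xi_j']$, so that $\|\Gamma\|\le CD$. Lemma 5 gives
$$y_q=(L_2-L_1)x_q+E^Q\Big[\Big(\Gamma+\sum_Iw_j(p)\Big)K^H_{q,p}\,(f-h)(p)\Big]+O\Big(\sum_J\epsilon_j^2\Big).$$
The middle term is at most $C(D+|I|)\eta$ in $|\cdot|_K$. The last term is small by Step 2. ∎

### 4.3 Conclusion of the argument

**Proof of Proposition 7.** Lemmas 8 and 9 apply equally to $(G,Q')$. Denote the corresponding objects by $L_3,L_4,x_q',y_q'$.

The function $M^0_{F,Q}(S,\cdot)$ is the distribution function of the measure with transform $E^Q[e^{-\mathrm itb(p,S)}f(p)]$. Multiplying this transform by $e^{\mathrm itb(q,S)}$ and averaging over $S\sim H$ gives $x_q$, by (4). The same operation turns $M^1_{F,Q}$ into $y_q$. The hypothesis on the moments therefore implies
$$|x_q-x_q'|_K\le\eta/\sqrt c,\qquad|y_q-y_q'|_K\le\eta.$$
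By Lemma 9(1), $|(L_2-L_1)(x_q-x'_q)|_K\le CD\eta$. Using Lemma 9(3) twice, we see that $|(L_2+L_3-L_1-L_4)x_q'|_K$ is small. By (8), so is $|(e^{L_2+L_3}-e^{L_1+L_4})x_q'|_K$.

By (4), we also have $|x_q'-h(q)E^{Q'}\Lambda^H_{q,p}|_K\le\eta$. Use (6) and divide by $E^{Q'}\Lambda^H_{q,p}\ge e^{-CU^H}$. It follows that $N_\chi\big(h(q)(e^{L_2+L_3}-e^{L_1+L_4})\big)$ is $A$-small.

At the path $q$ we have the identity
$$(f-g)e^{L_1+L_3}=e^{L_3}(fe^{L_1}-he^{L_2})+h(e^{L_2+L_3}-e^{L_1+L_4})+e^{L_1}(he^{L_4}-ge^{L_3}).$$
Each of the three terms is $A$-small in $E^{\widetilde Q}N_\chi$. Multiply by the conjugate of $e^{L_1+L_3}$, and divide by $|e^{L_1+L_3}|^2$ using Lemmas 9(1) and 3(3). This gives
$$E^{\widetilde Q}N_\chi(f(q)-g(q))\le Ce^{CA}D^C\eta^\theta.\tag{12}$$

It remains to remove $\chi$. For $X\in\{F,G,H\}$, put $\psi_X=1-\chi_A(U^X)$. Since $d_Q(F,X)\le3\eta$, Lemma 4 for the array $X$ and (3) give
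$$E^QN(\psi_Xf(p))\le CD^C\big(e^{-\theta A}+(1+A)\eta^{1/2}\big).$$
For $B>0$, split $\psi_Xf(q)$ using $1-\chi_B(U^F)$ and $\chi_B(U^F)$. Bound the first part by (3) and Lemma 4 under $\widetilde Q$. Bound the second by (5), applied to all columns. The result is
$$E^{\widetilde Q}N(\psi_Xf(q))\le C(1+A)D^C\Big(e^{-\theta B}+e^{CB}\big(e^{-\theta A}+\eta^{1/2}\big)\Big).$$
The same bound holds for $g$. Take $B$ to be a sufficiently small multiple of $A$, and write
$$1-\chi=\psi_F+\chi_A(U^F)\psi_G+\chi_A(U^F)\chi_A(U^G)\psi_H.$$
With (3) and (12), we obtain
$$E^{\widetilde Q}|f(q)-g(q)|_K\le CD^C\big(e^{-\theta A}+e^{CA}\eta^\theta\big).$$
Choose $A$ to be a small multiple of $\log(1/\eta)$. ∎

**Proof of Theorem 6.** Dividing all contributions by $\rho>0$ changes neither the hypotheses nor the conclusion. The function $\mathcal C(\rho)=E^Q\sup_yF_p([y,y+\rho])$ is nondecreasing, tends to one at infinity, and satisfies $\mathcal C(2\rho)\le2\mathcal C(\rho)$. Fix $\gamma\le1/4$.

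If $\mathcal C(\rho)\ge\gamma$ for all $\rho$, Proposition 7 applies at every scale. As $\rho\to0$, the smoothed distribution functions converge at all continuity points. Hence $d_{\widetilde Q}(F,G)\le C\gamma^{-C}\eta^\theta$.

Otherwise, rescale so that $\gamma\le\mathcal C(1)\le2\gamma$. We use the smoothing inequality
$$d(F_q,G_q)\le2|f(q)-g(q)|_K+C\operatorname{conc}(F_q).\tag{13}$$
To prove it, let $[-a,a]$ carry at least $3/4$ of the law with transform $\omega$. Take $y$ at which $|F_q-G_q|$ is nearly maximal. By monotonicity of $G_q$, the signed difference falls below this value by at most $C\operatorname{conc}(F_q)$ on one of the two intervals of length $2a$ with endpoint $y$. Evaluating the smoothed difference at the midpoint of that interval gives (13).

Choose $t_1>0$ with $\omega\ge1/2$ on $[-t_1,t_1]$. Esseen's Fourier bound [4] states that $\operatorname{conc}(F_q)\le C\int_{-t_1}^{t_1}|f(q)|\,dt$. Also $\int\omega|f(p)|^2dt\le C\operatorname{conc}(F_p)$ by Fourier inversion, since $\omega$ is the transform of a Schwartz function. Lemma 2(5) and Jensen's inequality give
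$$E^{\widetilde Q}\operatorname{conc}(F_q)\le C\Big(\int_{-t_1}^{t_1}E^Q|f(p)|^2dt\Big)^{\theta}\le C\gamma^\theta.$$

In both cases $d_{\widetilde Q}(F,G)\le C\gamma^{-C}\eta^\theta+C\gamma^\theta$. Take $\gamma$ to be a small power of $\eta$. If that power exceeds $1/4$, the theorem is trivial. ∎

## 5 Risk of the estimators

We split the sample into two halves. At the cost of changing constants, we take each half to have size $n\ge c$.

The minimizations below are carried out to within $1/n$, over arrays whose laws are uniform on finite multisets. Such arrays approximate any array in the Kolmogorov distance at each node, and our criteria are continuous for that distance. For a fixed number of atoms the criteria are semialgebraic, so the choices can be made measurably.

### 5.1 A pilot estimator

From the first half of the sample, let $H$ minimize
$$\Delta_n(G)=\sup_{S,S'}\Big|\frac1n\sum_k\mathbf 1\{b(P_k,S')\le0\}\Big(\mathbf 1\{Y_k\le b(P_k,S)\}-G_{P_k}\big(b(P_k,S)\big)\Big)\Big|,$$
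where $S,S'$ range over all real matrices.

**Lemma 10.** *Under Assumption 1, $\mathbb E\,d_Q(F,H)\le C(c/n)^{1/6}$.*

**Proof.** Let $\Delta(G)$ be the population version of $\Delta_n(G)$, so that $\Delta(F)=0$. Encode a path by its indicator matrix. Then $G_p(b(p,S))$ is an average of indicators of half-spaces. Hence $\sup_G|\Delta_n(G)-\Delta(G)|$ is at most twice the uniform deviation of the empirical measure over intersections of two half-spaces.

A class of VC dimension $V$ has expected uniform deviation at most $C\sqrt{V/n}$, see [17]. Here $V\le Cc$, and so $\mathbb E\Delta(H)\le C\sqrt{c/n}$.

Next, suppose that $F_p(y_0)-H_p(y_0)=\epsilon>0$. The set $\{y\le y_0:F_p(y)\ge F_p(y_0)-\epsilon/2\}$ has $F_p$-mass at least $\epsilon/2$, and $F_p-H_p\ge\epsilon/2$ on it. By symmetry,
$$d(F_p,H_p)^3\le8\int(F_p-H_p)^2\,d(F_p+H_p).$$
In the integral write $y=b(p,S)$, with $S\sim F$ or $S\sim H$. Express one factor $(F_p-H_p)(b(p,S))$ as a difference of two averages of indicators $\mathbf 1\{b(p,S')\le0\}$. This gives $E^Qd(F_p,H_p)^3\le32\Delta(H)$. Jensen's inequality completes the proof. ∎

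### 5.2 Unknown $Q$ and known $\widetilde Q$

From now on $(P_k,Y_k)$ denotes the second half of the sample. Add a source and a sink as columns $0$ and $c+1$. Let $\pi_e$ be the probability of using the edge $e$, and let $\hat\pi_e$ be its empirical frequency. Let $\widehat Q$ be the Markov chain with edge probabilities $\hat\pi_e$.

Let $\Omega$ be the event that $|\hat\pi_e-\pi_e|\le\pi_e/4$ for all $e$. On $\Omega$, the chain $\widehat Q$ is $\delta/2$-elliptic. Define $\widehat M=(\widehat M^0,\widehat M^1)$ by
$$\widehat M^0(S,y)=\frac1n\sum_k\mathbf 1\{Y_k\le b(P_k,S)+y\},$$
$$\widehat M^1(S,y)=\frac1n\sum_kW_{\widehat Q}(P_k)\Big(\mathbf 1\{Y_k\le b(P_k,S)+y\}-H_{P_k}\big(b(P_k,S)+y\big)\Big).$$

**Definition.** If $\widehat Q$ is $\delta/2$-elliptic, let $\widehat F$ minimize
$$\Psi(G)=d_{\widehat Q}(G,H)+\|M_{G,\widehat Q}-\widehat M\|_H,$$
and let $\widehat F^{\,\mathrm{all}}$ minimize the supremum of $\Psi(G)$ over all $\delta$-elliptic $\widetilde Q$. Otherwise, let both estimators equal $H$.

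**Theorem 11.** *There are $C$ and $\alpha>0$, depending only on $\delta$, such that the following holds under Assumption 1. For every $\delta$-elliptic $\widetilde Q$,*
$$\mathbb E\,d_{\widetilde Q}(F,\widehat F)\le C\Big(\frac cn\Big)^\alpha.$$
*Moreover, with the supremum taken over all $\delta$-elliptic chains,*
$$\mathbb E\sup_{\widetilde Q}d_{\widetilde Q}(F,\widehat F^{\,\mathrm{all}})\le C\Big(\frac{c^2}n\Big)^\alpha.$$

**Proof.** Since $\pi_e\ge\delta^2$, Chebyshev's inequality gives $\mathbb P(\Omega^c)\le Cc/n$. The chain rule for relative entropy gives
$$\mathrm{KL}(\widehat Q\,\|\,Q)\le\sum_e(\hat\pi_e-\pi_e)^2/\pi_e.$$
By Pinsker's inequality, $\mathbb E\,d_{TV}(\widehat Q,Q)\le C\sqrt{c/n}$.

*The estimated weight.* Each $w_j(p)$ is a smooth function of the probabilities of the edges that enter or leave column $j$. On $\Omega$, Taylor's formula gives
$$|W_{\widehat Q}(p)-W_Q(p)|\le\Big|\frac1n\sum_kT_p(P_k)\Big|+C\sum_e(\hat\pi_e-\pi_e)^2.$$
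Here $T_p$ is a sum of $c$ bounded centered functions, each depending on three consecutive coordinates. Thus $|T_p|\le Cc$, and $T_p$ has variance at most $Cc$ by Lemma 2(2). Taking $p=P_1$ and separating the term $k=1$, we obtain
$$\mathbb E\,\mathbf 1_\Omega|W_{\widehat Q}(P_1)-W_Q(P_1)|\le C\sqrt{c/n}.$$

*The empirical moments.* For i.i.d. pairs $(V_k,Z_k)$, symmetrization and Doob's inequality give
$$\mathbb E\sup_y\Big|\frac1n\sum_kV_k\mathbf 1\{Z_k\le y\}-\mathbb E\,V_1\mathbf 1\{Z_1\le y\}\Big|\le4\sqrt{\mathbb EV_1^2/n}.$$
Apply this conditionally on $H$ and $S$, with $V_k=\sqrt c$ and with $V_k=W_Q(P_k)$. The term containing $H_{P_k}$ is an average of terms of the same form. Lemma 5 and the bound on the estimated weight yield
$$\mathbb E\,\mathbf 1_\Omega\|\widehat M-M_{F,Q}\|_H\le C\sqrt{c/n}.\tag{14}$$

*The criterion at the true array.* Given the edge counts, $(P_1,\dots,P_n)$ is uniform among all tuples with these counts. Such a tuple is generated column by column, by assigning the edges leaving each node uniformly to the paths present there. Hence each $P_k$ has conditional law $\widehat Q$. On $\Omega$, it follows that
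$$\mathbb E[\widehat M\mid H,\ \text{edge counts}]=M_{F,\widehat Q}.$$
By Jensen's inequality, (14) also holds with $M_{F,\widehat Q}$ in place of $\widehat M$. With Lemma 10, we get $\mathbb E\,\mathbf 1_\Omega\Psi(F)\le C(c/n)^{1/6}$.

*Conclusion.* On $\Omega$, Theorem 6 applies with ellipticity $\delta/2$, $G=\widehat F$, $Q'=\widehat Q$ and
$$\eta=\Psi(F)+\tfrac1n+d_{TV}(Q,\widehat Q)+d_Q(F,H)+\|\widehat M-M_{F,Q}\|_H.$$
Since $\mathbb E\,\mathbf 1_\Omega\eta\le C(c/n)^{1/6}$, the first claim follows from Jensen's inequality.

For the second claim, assume $n\ge c^2$. The weight $W_Q$ is a combination, with coefficients in $[-1,1]$, of the at most $c/\delta$ bounded functions $\mathbf 1\{p_j=i\}/Q(p_j\mid p_l,\ l\ne j)$. These functions do not depend on $\widetilde Q$. On $\Omega$, we also have $|W_{\widehat Q}-W_Q|\le C\sum_e|\hat\pi_e-\pi_e|$ for all $\widetilde Q$. Therefore (14) holds with a supremum over $\widetilde Q$ inside the expectation and $Cc/\sqrt n$ on the right. The rest of the proof is unchanged. ∎

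### 5.3 Lower bounds

The following bounds hold even when $Q$ is known and only the marginal law $F^{\widetilde Q}=E^{\widetilde Q}F_q$ is to be estimated.

**Theorem 12.** *Let $\delta\le1/4$ and $r_j=2$ for all $j$.*

1. *Let $Q$ and $\widetilde Q$ choose node $1$ independently in each column, with probabilities $\delta$ and $\tau\in[1/2,1]$. If $c\le n\le c\,\delta^{-\lfloor c/2\rfloor}$, every estimator $\widehat\mu$ satisfies*
$$\sup_F\mathbb E\,d(\widehat\mu,F^{\widetilde Q})\ge\theta\,(c/n)^{\log\tau/\log\delta}.$$
2. *Let $Q$ be uniform, $c\ge C$ and $n\le\theta c^2$. Every family of estimators $\widehat\mu^{\widetilde Q}$, indexed by the $\delta$-elliptic chains, satisfies*
$$\sup_F\mathbb E\sup_{\widetilde Q}d(\widehat\mu^{\widetilde Q},F^{\widetilde Q})\ge\theta.$$

Thus both powers of $c$ in Theorem 11 are optimal. Taking $\tau=1-\delta$ shows that $\alpha\le\log(1-\delta)/\log\delta$ in the first bound. Taking $\tau=1$ shows that a target which is not elliptic can require exponentially many observations.

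**Proof.** For part 1, let $k=\lceil\log(n/c)/\log(1/\delta)\rceil\le c/2$. We define two arrays, indexed by $s\in\{0,1\}$. In the first $k$ columns, node $1$ contributes $0$ and node $2$ contributes $\mathcal N(0,R^2)$. This masking resembles the all-success example of [14]. In the other columns, node $i$ contributes $s(\mathbf 1\{i=1\}-\delta)/(c-k)$. Add standard normal noise in the last column.

As $R\to\infty$, the relative entropy between the two samples tends to
$$\frac{n\,\delta^{k+1}(1-\delta)}{2(c-k)}\le\frac14.$$
Let $Z\in[-\delta,1]$ be the total shift for $s=1$, so that $E^{\widetilde Q}Z\ge1/4$. The standard normal distribution function satisfies $\Phi(z)-\frac12\ge0.34z-0.015$ on $[-\frac14,1]$. The difference of the two target distribution functions at zero therefore tends to
$$\tau^k\big(E^{\widetilde Q}\Phi(Z)-\tfrac12\big)\ge0.07\,\tau^k\ge0.035\,(c/n)^{\log\tau/\log\delta}.$$
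Le Cam's two-point bound [16] gives the claim.

For part 2, let $s\in\{\pm1\}^c$. Let the nodes of column $j$ contribute $s_j/c$ and $-s_j/c$, and add standard normal noise in one column. By the Varshamov–Gilbert bound [16], there are at least $2^{c/8}$ vectors $s$ with pairwise Hamming distances at least $c/8$. The relative entropy between any two of the samples is at most $2n/c$.

For two such vectors $s,s'$, let $\widetilde Q$ choose node $1$ in column $j$ independently with probability $\frac12+(s_j-s_j')/8$. The two total shifts lie in $[-1,1]$ and have variances at most $1/c$. Their means differ by at least $1/8$. So the two target laws are at distance at least $\Phi'(1)/8-C/\sqrt c$. Fano's inequality [16] completes the proof. ∎

## 6 Examples

**Example 13 (Unbiasing with many predictors).** Extend the first example of [5] to $c$ columns. The chain $Q$ starts uniformly on two states and keeps its state with probability $3/4$. The target is uniform. Conditionally on any node, the Girsanov weight has second moment $(4/3)^{c-1}$. Even for a standard normal response that does not depend on the path, the reweighted mean has variance of order $(4/3)^c/n$. By Theorem 11, $c\,\varepsilon^{-O(1)}$ observations determine the conditional distributions to mean accuracy $\varepsilon$, for every array.

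**Example 14 (Yields).** Let $\widetilde Q$ be uniform. In [5], machines are compared through the means and variances of the laws $E^{\widetilde Q}[F_q\mid q_j=i]$. Substituting $\widehat F$ estimates these laws themselves. The Kolmogorov error is at most $d_{\widetilde Q}(F,\widehat F)/\delta$, simultaneously for all nodes.

One can also choose the $\delta$-elliptic routing with the largest yield under $\widehat F^{\,\mathrm{all}}$. Its true yield is within $4\sup_{\widetilde Q}d_{\widetilde Q}(F,\widehat F^{\,\mathrm{all}})$ of the best among these routings. The expected loss is at most $C(c^2/n)^\alpha$.

**Example 15 (Dependent contributions).** The independence of the entries of $S$ cannot be dropped. Let $Q$ choose node $1$ of two independently with probability $1/4$, and let $\widetilde Q$ be uniform. Put
$$S(i,j)=\big(X_0+X_1(\mathbf 1\{i=1\}-\tfrac14)\big)/c.$$
The response is $X_0+X_1Z$, where $Z+1/4$ is the fraction of columns in which node $1$ is used.

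Consider two densities for $(X_0,X_1)$. The first is a product of Cauchy densities. The second adds a small multiple of a real Schwartz function whose Fourier transform is supported near $\pm(1,1/4)$ and is nonzero at these points. The two response laws agree whenever $|Z|\le1/8$, which fails with $Q$-probability at most $2e^{-c/32}$. Under $\widetilde Q$ we have $Z\to1/4$, and the response laws have different limits. Exponentially many observations are therefore needed.

## A A smooth functional calculus for the Kolmogorov norm

For $T:\mathbb R\to\mathbb C$ and a complex measure $\mu$, put
$$\|T\|_V=\sup|T|+\sup_{y_0<\dots<y_k}\Big(\sum_l|T(y_l)-T(y_{l-1})|^2\Big)^{1/2},\qquad\|\mu\|_*=\sup_{\|T\|_V\le1}\Big|\int T\,d\mu\Big|.$$
By translation invariance, $\|\mu*\nu\|_*\le\|\mu\|_*\|\nu\|_{TV}$.

**Lemma 16.** *Let $w\in\mathbb R^m$ and let $Z\ge1$ be an integer. There are probability measures $\varrho_0,\dots,\varrho_L$ on $\mathbb T^m$, with $L\le Cm\log(2mZ)$, such that the following holds. For every absolutely convergent series $\Theta(\mathbf t)=\sum_{z\in\mathbb Z^m}a_ze^{\mathrm i\langle z,\mathbf t\rangle}$,*
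$$\Big\|\sum_za_z\delta_{\langle z,w\rangle}\Big\|_*\le C\sum_{s=0}^L\Big(\|\Theta\|_{L^2(\varrho_s)}+\sum_{|z|_\infty>Z}|a_z|\Big).$$

**Proof.** By the triangle inequality, we may assume that $a_z=0$ for $|z|_\infty>Z$.

For each $z$ with $|z|_\infty\le2Z$, impose on $x\in\mathbb R^m$ the constraint $\langle z,x\rangle\ge1$, $=0$ or $\le-1$, according to the sign of $\langle z,w\rangle$. The resulting polyhedron contains a multiple of $w$ and contains no line. It therefore has a vertex. By Cramer's rule, a positive multiple of this vertex is an integer vector $w'$ with $|w'|_\infty\le m!(2Z)^m$.

On $|z|_\infty\le Z$, the map $\langle z,w\rangle\mapsto\langle z,w'\rangle$ is well defined and strictly increasing. Its values are integers in $[-M,M]$, where $M=mZ\,m!(2Z)^m$.

Let $\|T\|_V\le1$. Transport $T$ along this map. Extend it to a function $T'$ on $\mathbb Z$ that is constant from each image point to the next, and zero outside their range. Splitting $\mathbb Z$ into residue classes gives
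$$\sum_k|T'(k+2^s)-T'(k)|^2\le C2^s.$$
Also $\sum_k|T'(k)|^2\le CM$.

Let $L=\lceil\log_2M\rceil$. Put $I_s=\{\pi2^{-s-1}<|t|\le\pi2^{-s}\}$ for $s<L$, and $I_L=\{|t|\le\pi2^{-L}\}$. For $s<L$, we have $|e^{\mathrm i2^st}-1|\ge1$ on $I_s$. Writing $\widetilde T(t)=\sum_kT'(k)e^{-\mathrm ikt}$, Parseval's identity gives $\int_{I_s}|\widetilde T|^2\le C2^s$ for all $s\le L$. Finally,
$$\sum_za_zT(\langle z,w\rangle)=\frac1{2\pi}\int_{-\pi}^\pi\Theta(tw')\widetilde T(t)\,dt.$$
Apply the Cauchy–Schwarz inequality on each $I_s$. This proves the claim, with $\varrho_s$ the image of the uniform law on $I_s$ under $t\mapsto tw'$. ∎

**Theorem 17.** *Let $\nu$ be a complex measure with real Fourier transform, and let $\lambda=\|\nu\|_{TV}$. Its convolution exponential satisfies*
$$\|\exp(\mathrm i\nu)\|_*\le C(1+\lambda)^2\log(2+\lambda).$$

**Proof.** Put $\kappa=\exp(\mathrm i\nu)$ and $B=\|\kappa\|_*\le e^\lambda$. We may assume $\lambda\ge1$. We shall sample in the exponent, which makes the sampling error proportional to $B$ itself.

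Since $\widehat\nu$ is real, $\widehat\nu(t)=\lambda\,\mathbb E\cos(tw+\vartheta)$ for a random pair $(w,\vartheta)$. Take $m=\lceil400\lambda^2\rceil$ independent copies $(w_k,\vartheta_k)$. Let $\nu_k$ be the measure with transform $\lambda\cos(tw_k+\vartheta_k)$, and put $\kappa'=\exp(\frac{\mathrm i}m\sum_k\nu_k)$.

Apply Lemma 16 with $Z=\lceil2e\lambda\rceil$ and
$$\Theta(\mathbf t)=\exp\Big(\frac{\mathrm i\lambda}m\sum_k\cos(\mathbf t_k+\vartheta_k)\Big).$$
Here $|\Theta|=1$, and the tail is at most $\sum_{l>Z}\lambda^l/l!\le1$. Thus, for every sample,
$$\|\kappa'\|_*\le C\lambda^2\log(2+\lambda).\tag{15}$$

We have $\kappa'=\kappa*V_1*\dots*V_m$, where the measures $V_k=\exp(\mathrm i(\nu_k-\nu)/m)$ are i.i.d. Let $\bar V=\mathbb EV_k$ and $\epsilon=2\lambda/m$. Since $\mathbb E\nu_k=\nu$,
$$\|\bar V-\delta_0\|_{TV}\le\epsilon^2,\qquad\|V_k-\bar V\|_{TV}\le4\epsilon,\qquad m\epsilon^2\le1/100.$$

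Fix $T$ with $\|T\|_V\le1$. In $\int T\,d\kappa'$, write $V_k=\bar V+(V_k-\bar V)$ and expand. The terms are orthogonal random variables. A term with $l$ centered factors has modulus at most $B(1+\epsilon^2)^{m-l}(4\epsilon)^l$. Therefore
$$\mathbb E\Big|\int T\,d\kappa'-\int T\,d\kappa\Big|^2\le B^2\Big((e^{m\epsilon^2}-1)^2+e^{2m\epsilon^2}(e^{16m\epsilon^2}-1)\Big)\le\frac{B^2}4.$$
By (15), $|\int T\,d\kappa|\le B/2+C\lambda^2\log(2+\lambda)$. Take the supremum over $T$. ∎

**Proof of Lemma 3.** Let $x\in\mathcal B$ be real. Taking real parts of transforms does not increase total variation. So $x$ is represented by a measure $\nu$ with real transform and $\|\nu\|_{TV}\le2\|x\|$. By Theorem 17, $\kappa=\exp(\mathrm i\nu)$ satisfies $\|\kappa\|_*\le C(1+\|x\|)^3$.

The distribution function $T$ associated with $\omega u$ has supremum $|u|_K$ and total variation at most $\|u\|$. Hence $\|T\|_V\le C(|u|_K\|u\|)^{1/2}$. The distribution function associated with $\omega e^{\mathrm ix}u$ is $\int T(\cdot-z)\,\kappa(dz)$. This proves the upper bound on $N(u)$. The other claims in part 1 follow from the definition.

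The definition of $N$ also gives
$$N(e^{\mathrm isx}u)\le(1+|s|\,\|x\|)^3N(u).\tag{16}$$
Integrating over $s$ proves part 2.

For part 3, choose a smooth $\varphi$ supported in $[\tau/2,2]$ with $\varphi(y)=1/y$ on $[\tau,1]$. We can arrange that its derivatives up to order five are bounded by $C\tau^{-6}$. Then $u=\varphi(\Lambda)\Lambda u$, and part 2 applies. ∎

We record one more consequence. For disjoint intervals $I_l$ and $\sum|a_l|^2\le1$, we have $\|\sum_la_l\mathbf 1_{I_l}\|_V\le3$. By duality, the distribution function of $\kappa$ has $\|\cdot\|_V$ norm at most $C\|\kappa\|_*$. Integrating it against a measure $\mu$ gives
$$N(\widehat\mu)\le C\|\mu\|_*\qquad\text{whenever }\widehat\mu\in\mathcal B.\tag{17}$$

## B Proof of Lemma 4

Put $\psi=1-\chi_A$, $U=U^F$, and fix $\tau\in(0,1]$. We replace $F$ by an array whose number of distinct atoms does not depend on $c$, and then apply Lemma 16.

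We need a continuity estimate. Let $f,f'$ be characteristic functions, and let $V,V'\in\mathcal B$ be real with norms at most $B_0$, where $B_0\ge1$. From (16) and
$$e^{\mathrm isV}-e^{\mathrm isV'}=\mathrm is(V-V')\int_0^1e^{\mathrm is(rV+(1-r)V')}dr$$
we obtain
$$N\big(f\psi(V)-f'\psi(V')\big)\le C(1+A)B_0^3\big(N(f-f')+N(V-V')\big).\tag{18}$$

*Step 1: small values.* Translating a node law changes neither $U$ nor $N(f(p)\psi(U))$. Translate each contribution $X$ so that $0$ minimizes $m\mapsto\mathbb E\min((X-m)^2,\tau^2)$. As in Section 3, $\mathbb E[X;|X|\le\tau]=0$. Moreover, the numbers $\mathbb E\min(X^2,\tau^2)$ sum to at most $D$ over all nodes.

Replace the part of each law on $[-\tau,\tau]$ by a measure on $\{-\tau,0,\tau\}$ with the same mass and the same first two moments. Denote the new variables and functions by primes. By (1),
$$\sum_{i,j}\|f_j(i)-f'_j(i)\|\le C\tau D.$$
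By (18), this replacement changes $f(p)\psi(U)$ by at most $C(1+A)D^4\tau$ in $N$.

*Step 2: rounding.* Let $\Pi$ be the sum of the new node laws, restricted to $\mathbb R\setminus\{0\}$. Its mass is at most $B=D/\tau^2$. Let $m=\lceil B^9/\tau^2\rceil$. Choose points $w_1,\dots,w_m$ which, together with $0$, cut the line into open cells of $\Pi$-mass at most $B/m$. Round each $X'$ to the nearest of these $m+1$ points, obtaining $X''$. We claim that
$$|f'(p)-f''(p)|_K+|U'-U''|_K\le CB^2/m.\tag{19}$$

Let $O(z)$ be the union of the at most two cells whose closure contains $z$. Rounding can change whether $X'\le z$ only if $X'\in O(z)$.

Along $p$, round each variable independently with probability $r\in[0,1]$. Let $Z$ be the resulting sum, and let $Z_j$ be the sum without its $j$-th term. Then
$$\Big|\frac d{dr}\mathbb P(Z\le y)\Big|\le\sum_j\mathbb E\,\mu'_j\big(O(y-Z_j)\big),$$
where $\mu_j'$ is the law of $X_j'$. Split each expectation according to whether the $j$-th term is zero. When it is, $Z_j=Z$, and these parts sum to at most $\mathbb E\,\Pi(O(y-Z))\le2B/m$. The other parts sum to at most $(2B/m)\sum_j\mathbb P(X_j'\ne0)\le2B^2/m$.

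For $U'$, we sum over all nodes the laws of $X'-\widetilde X'$, where $\widetilde X'$ is an independent copy. Round the two variables in turn, and split according to whether the other variable is zero. The same bound results, which proves (19).

Since $\|U'\|,\|U''\|\le4B$, (18) and Lemma 3(1) show that rounding costs at most $C(1+A)B^3(B^3/m)^{1/2}\le C(1+A)\tau$.

*Step 3: the rounded array.* Put $R=mB^3/\tau$ and
$$\psi_R(y)=1-\int_{-R}^Re^{\mathrm isy}\check\chi_A(s)\,ds.$$
Then $\sup|\psi-\psi_R|\le C(1+A)R^{-2}$. By Lemma 3(2), replacing $\psi(U'')$ by $\psi_R(U'')$ costs at most $C(1+A)B^3R^{-2}\le C(1+A)\tau$.

Regard the $f''_j(i)$ and $U''$ as functions on $\mathbb T^m$, by substituting $e^{\mathrm i\mathbf t_k}$ for $e^{\mathrm itw_k}$. Let $\Theta_p=f''(p)\psi_R(U'')$. Wherever $\psi(U'')\ne0$, we have $U''>A$. Lemma 2(3) therefore gives, at every point of the torus,
$$\big(E^Q|\Theta_p|^2\big)^{1/2}\le e^{-\delta A/2}+C(1+A)R^{-2}.$$

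The norm $\sum_z(1+|z|_\infty)|a_z|$ on Fourier series is submultiplicative. It is at most $1+B$ for $f''(p)$, and at most $8B$ for $U''$. Hence it is at most $C(1+A)(1+B)e^{8BR}$ for $\Theta_p$. With $Z=\lceil e^{11BR}\rceil$, the tail in Lemma 16 is at most $C(1+A)R^{-2}$, and $L\le CmBR$.

The measures $\varrho_s$ do not depend on $p$. So (17) and Lemma 16 give
$$E^QN\big(f''(p)\psi_R(U'')\big)\le CmBR\Big(e^{-\delta A/2}+(1+A)R^{-2}\Big).$$
Adding the errors from the three steps, we obtain
$$E^QN\big(f(p)\psi(U)\big)\le C(1+A)D^4\tau+C(D/\tau)^Ce^{-\delta A/2}.$$
Choose $\tau=e^{-\theta A}$ with $\theta$ sufficiently small. ∎
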